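# Strongly convergent stationary iterations for variational inequality and pseudo-contractive fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct an explicit continuous mapping whose Picard iteration, from every starting point, yields strong convergence for any solvable monotone Lipschitz variational inequality in a Hilbert space. It uses two operator evaluations and two constants, and it stores neither a counter nor the starting point. The residual has the optimal order $O(1/n)$, and convergence is linear under a local error bound. The result covers the common solution problem for an inverse strongly monotone operator and a Lipschitz pseudo-contractive mapping. A discontinuous variant always finds the minimum-norm solution, and a version for nonexpansive mappings converges strongly in uniformly smooth Banach spaces. Two obstructions are proved for deterministic methods with finitely many evaluations per step. No continuous stationary iteration always finds the minimum-norm solution. In infinite dimensions no Fejér monotone method, whatever its memory, always converges strongly to a solution.

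*Keywords:* variational inequality problem, fixed point problem, extra-gradient method, pseudo-contractive mapping, stationary iteration, strong convergence.

*2020 MSC:* 47J25, 47H09, 47H05, 65J15.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. For $B:C\to H$, the set $VI(C,B)$ consists of the points $p\in C$ with
$$\langle Bp,x-p\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$
When $B$ is monotone and Lipschitz, the classical method for (1.1) is that of Korpelevich [13]:
$$y_n=P_C(x_n-hBx_n),\qquad x_{n+1}=P_C(x_n-hBy_n).\tag{1.2}$$
It is *stationary*: the same mapping is applied at every step. It is also *Fejér monotone*: the distance to each solution never increases. Basic processes of this kind may converge only weakly [1, 7, 9, 12]. Moreover, stationary one-step methods with fixed linear coefficients have worst-case residual of order at least $n^{-1/2}$ [8].

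The usual remedy, going back to Halpern [10] and Bruck [4], is a regularization that depends on $n$. Extending Yao, Liou and Yang [20], Zhang and Chen [22] considered
$$\begin{cases}y_n=P_C(x_n-\lambda_nAx_n),\\ z_n=P_C((1-\alpha_n)(y_n-\lambda_nAy_n)),\\ x_{n+1}=(1-\beta_n)z_n+\beta_nT((1-\gamma_n)z_n+\gamma_nTz_n),\end{cases}\tag{1.3}$$
where $A$ is inverse strongly monotone and $T$ is a Lipschitz pseudo-contraction. Their theorem on strong convergence to the minimum-norm point of $F=Fix(T)\cap VI(C,A)$ requires $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Their numerical example, however, takes $\alpha_n\equiv1/7$. That stationary iteration succeeds only because the solution of the example is the origin (see Section 5).

This raises a general question. *Can one fixed, explicitly computable mapping give strong convergence from every starting point?* Such a method could be interrupted, and its state overwritten, without losing convergence. We prove the following for problems that have a solution.

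1. A continuous mapping does this for monotone Lipschitz variational inequalities, and hence for the problem of [22]. Its residual is $O(1/n)$, and it converges linearly under a local error bound whose constant need not be known (Theorem 1, Corollary 1).
2. A discontinuous mapping always selects the minimum-norm solution (Theorem 2). No continuous mapping computed deterministically from finitely many evaluations does so (Theorem 4).
3. For nonexpansive mappings, the construction gives residual $O(1/n)$ in every Banach space and strong convergence in uniformly smooth ones (Theorem 3).
4. In infinite dimensions, every deterministic Fejér monotone method with finitely many evaluations per step fails to converge strongly to a solution of some smooth convex minimization problem (Theorem 5).

Thus strong convergence requires giving up Fejér monotonicity, while stationarity can be kept.

The order $1/n$ is the best dimension-free worst-case order for deterministic methods, already for nonexpansive mappings [15]. It has been attained with time-dependent coefficients [6, 17, 21]. The closest earlier methods are the adaptive Halpern iteration of He, Xu, Dong and Mei [11], the adaptive anchoring of Suh, Park and Ryu [18], and Haugazeau's method [2]. They need no counter, but they store $x_0$ as an anchor, and their analysis concerns the orbit starting at that anchor. For example, the rule in [11] depends on
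$$\langle x-Tx,x_0-x\rangle/\|x-Tx\|^2,$$
which is singular at fixed points and can be negative away from that orbit. The methods in [11, 18] also use a nonexpansive mapping or a resolvent. Our distinction between summable and non-summable weights follows [11].

## 2. Preliminaries

Let $P_C$ be the metric projection and $N_C(x)=\{m:\langle m,z-x\rangle\le0,\ \forall z\in C\}$. For $x\in C$, we have $x=P_Cu$ exactly when $u-x\in N_C(x)$.

**Definition 1.** An operator $B$ is *$\mu$-strongly monotone* if $\langle Bx-By,x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y$, and *monotone* if this holds with $\mu=0$. An operator $A$ is *$\sigma$-inverse strongly monotone*, $\sigma>0$, if $\langle Ax-Ay,x-y\rangle\ge\sigma\|Ax-Ay\|^2$. A mapping $T$ is *pseudo-contractive* if $I-T$ is monotone.

**Definition 2.** A *deterministic method* starts from $x_0$ and evaluates an unknown mapping $T$ at points determined by the previous answers. It produces $x_1,x_2,\dots$, each after finitely many evaluations. It is *stationary* if $x_{n+1}=\Phi_T(x_n)$, where a fixed procedure computes $\Phi_T(x)$ from $x$ with finitely many evaluations.

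**Standing assumptions for $B$.** The operator $B:C\to H$ is $\ell$-Lipschitz and $\mu$-strongly monotone with $\mu\ge0$, and $\Omega=VI(C,B)\ne\emptyset$. We fix $h>0$ with $\kappa=h\ell<1$. The set $\Omega$ is closed and convex, and we put $p^*=P_\Omega(0)$.

To each $u\in H$ we associate
$$x=P_Cu,\qquad v=u-x+hBx\in hBx+N_C(x).\tag{2.1}$$
Since $x-hBx=u-v$ and $B$ is monotone,
$$\|x-P_C(x-hBx)\|\le\|v\|,\qquad\langle v,x-p\rangle\ge0,\quad\forall p\in\Omega.\tag{2.2}$$

**Lemma 1.** *If $\{x_n\}\subset C$ is bounded, $v_n\in hBx_n+N_C(x_n)$ and $v_n\to0$, then every weak cluster point of $\{x_n\}$ lies in $\Omega$.*

*Proof.* For $z\in C$ we have $h\langle Bz,z-x_n\rangle\ge\langle v_n,z-x_n\rangle\to0$. So a weak cluster point $p$ satisfies $\langle Bz,z-p\rangle\ge0$. Replace $z$ by $p+t(z-p)$, divide by $t$, and let $t\downarrow0$. □

**Lemma 2.** [19] *Let $a_n,\alpha_n\ge0$ satisfy $(1+\alpha_n)a_{n+1}\le a_n+\alpha_nb_n$, where $\sum\alpha_n=\infty$ and $\limsup b_n\le0$. Then $a_n\to0$.*

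The next lemma describes one regularized extra-gradient step. Inequality (2.4) is a regularized form of the monotonicity of the tangent residual, proved in [5].

**Lemma 3.** *Let $u,x,v$ satisfy (2.1), let $\alpha\ge0$, and put $s=1+\alpha$. Define*
$$y=P_C\Big(\frac{x-hBx}{s}\Big),\quad x^+=P_C\Big(\frac{x-hBy}{s}\Big),\quad u^+=x-hBy-\alpha x^+.$$
*Then $x^+=P_Cu^+$, and*
$$s\|x^+-p\|^2\le\|x-p\|^2+\alpha(\|p\|^2-\|y\|^2),\quad\forall p\in\Omega.\tag{2.3}$$
*Let $v^+$ be associated with $u^+$, and put $d=x-x^+$, $w=v+\alpha x$ and $w'=v^++\alpha x^+$. There is $q\ge0$ such that*
$$s\|w'\|^2+(1-\kappa^2)q^2+2s\mu h\|d\|^2\le\|w\|^2,\tag{2.4}$$
$$\|w-sd\|\le2q,\qquad\|v-v^+\|\le3q,\qquad\|x^+-y\|\le q.\tag{2.5}$$
*In particular, $\|d\|$ and $\|x-y\|$ are at most a constant, depending only on $\kappa$, times $\|w\|$.*

*Proof.* The vectors
$$m=u-x,\qquad m'=x-hBx-sy,\qquad m^+=x-hBy-sx^+=u^+-x^+$$
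are normal to $C$ at $x$, $y$ and $x^+$, respectively. Hence $x^+=P_Cu^+$.

Adding $\langle m^+,x^+-p\rangle\ge0$, $\langle m',y-x^+\rangle\ge0$ and $h\langle By,y-p\rangle\ge0$ gives
$$\langle x-sx^+,x^+-p\rangle+\langle x-sy,y-x^+\rangle+h\langle Bx-By,x^+-y\rangle\ge0.$$
The function $\chi(z)=\|x-z\|^2+\alpha\|z\|^2$ satisfies
$$2\langle x-sz,z-z'\rangle=\chi(z')-\chi(z)-s\|z-z'\|^2.$$
Also $2h\langle Bx-By,x^+-y\rangle\le\|x-y\|^2+\|x^+-y\|^2$. Therefore $s\|x^+-p\|^2\le\chi(p)-\chi(y)+\|x-y\|^2$, which is (2.3).

Next, put
$$a=w-sd,\quad b=h(Bx^+-By),\quad c=m-m',\quad q^2=\|c\|^2+s^2\|x^+-y\|^2.$$
Substitution gives
$$a=c+s(x^+-y),\qquad w'=d+b,\qquad v-v^+=a-b,\qquad s\|b\|^2\le\kappa^2q^2.$$
These relations imply (2.5). By the normality of $m'$ and $m$,
$$\langle c,x^+-y\rangle\ge\langle m,x^+-y\rangle\ge-\langle m,d\rangle,$$
so $\|a\|^2+2s\langle m,d\rangle\ge q^2$. By the normality of $m^+$ and the monotonicity of $B$,
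$$\langle a-b,d\rangle=\langle v-v^+,d\rangle\ge\langle m,d\rangle+\mu h\|d\|^2.$$
Consequently,
$$\begin{aligned}\|w\|^2&=\|a\|^2+2s\langle a,d\rangle+s^2\|d\|^2\\&\ge q^2+2s\langle b,d\rangle+s\|d\|^2+2s\mu h\|d\|^2\\&=q^2-s\|b\|^2+s\|w'\|^2+2s\mu h\|d\|^2.\end{aligned}$$
This proves (2.4). The last assertion follows from (2.4) and (2.5). □

## 3. Convergence Analysis

Fix any $\rho>0$. For $u_0\in H$, consider
$$\begin{cases}x_n=P_Cu_n,\qquad v_n=u_n-x_n+hBx_n,\\[2pt] y_n=P_C\Big(\dfrac{x_n-hBx_n}{1+\alpha_n}\Big),\qquad z_n=P_C\Big(\dfrac{x_n-hBy_n}{1+\alpha_n}\Big),\\[6pt] u_{n+1}=x_n-hBy_n-\alpha_nz_n,\end{cases}\tag{3.1}$$
where $\alpha_n\ge0$ will be a fixed function of $u_n$. Thus $u_{n+1}=\Phi(u_n)$ for one mapping $\Phi:H\to H$, and $x_{n+1}=z_n$. Put
$$M=\max\{\|x_0-p^*\|,\|p^*\|\},\qquad D=\sqrt{\rho^2+4M^2},\qquad\bar s=1+\frac{4D\|v_0\|}{\rho^2}.$$
For any choice of the $\alpha_n$, inequality (2.3) gives $\|x_n-p^*\|\le M$. Hence $\sqrt{\rho^2+\|x_n\|^2}\le D$.

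**Theorem 1.** *Under the standing assumptions, use (3.1) with*
$$\alpha_n=\frac{\|v_n\|}{\sqrt{\rho^2+\|x_n\|^2}}.\tag{3.2}$$
*Then $\Phi$ is Lipschitz on bounded sets and $Fix(\Phi)=\{p-hBp:p\in\Omega\}$. For every $u_0\in H$ there is $\bar x\in\Omega$ such that $x_n\to\bar x$ and $u_n\to\bar x-hB\bar x$ strongly. Moreover:*

*(i) For $n\ge1$,*
$$\|x_n-P_C(x_n-hBx_n)\|\le\|v_n\|\le\frac{4\bar sD^3}{\rho^2\,n}.$$

*(ii) If $\bar x\ne p^*$, then $\sum\|x_{n+1}-x_n\|<\infty$ and $\|v_n\|=o(1/n)$.*

*(iii) If there is $K$ such that $\operatorname{dist}(x,\Omega)\le K\|x-P_C(x-hBx)\|$ for all $x\in C$ near $\bar x$, then $\|x_n-\bar x\|=O(r^n)$ for some $r\in(0,1)$.*

*(iv) If $\mu>0$, then $\|x_n-\bar x\|=O((1-c_0\mu h)^n)$, where $c_0=(1-\kappa^2)\rho^2/(32\bar s^2D^2)$.*

*Proof.* The Lipschitz property is clear from the formulas. For $u,x,v$ as in (2.1), put $\Gamma=\sqrt{\rho^2+\|x\|^2}$ and
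$$V(u)=\inf_{t>0}\Big\{\frac{\|v+tx\|^2}{t}+\rho^2t\Big\}=2\Gamma\|v\|+2\langle v,x\rangle.\tag{3.3}$$
If $v\ne0$, the infimum is attained at $\alpha=\|v\|/\Gamma$, which is the rule (3.2). So the iteration first minimizes the expression in braces over $t$, and then decreases it by moving $u$. With $w=v+\alpha x$ we have
$$\rho^2\alpha\le V\le4\Gamma\|v\|,\qquad\frac V{2\Gamma}=\Big\langle w,\frac v{\|v\|}\Big\rangle\le\|w\|\le2\|v\|.\tag{3.4}$$

If $v_n=0$, then $x_n\in\Omega$, $\alpha_n=0$ and $u_{n+1}=u_n=x_n-hBx_n$, so the sequence is constant from then on. Otherwise write $V_n=V(u_n)$, and index the quantities of Lemma 3 by $n$. Taking $t=\alpha_n$ in the infimum defining $V_{n+1}$ and using (2.4), we obtain
$$V_n-V_{n+1}\ge\frac{\|w_n\|^2}{s_n}+\frac{(1-\kappa^2)q_n^2+2s_n\mu h\|d_n\|^2}{\alpha_ns_n}>0.\tag{3.5}$$
Thus $u$ is fixed exactly when $v=0$, which identifies $Fix(\Phi)$.

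*Proof of (i).* By (3.4) and (3.5), $s_n\le1+V_0/\rho^2\le\bar s$, and
$$V_{n+1}\le V_n-\frac{V_n^2}{4\bar sD^2}.$$
So $1/V_n$ increases by at least $1/(4\bar sD^2)$ per step, as long as it is finite. Hence $V_n\le4\bar sD^2/n$. Now (i) follows from (2.2) and
$$\|v_n\|\le D\alpha_n\le DV_n/\rho^2.\tag{3.6}$$

From here on we may assume $v_n\ne0$ for all $n$. To prove strong convergence and (ii), we distinguish two cases.

*Case 1: $\sum\alpha_n=\infty$.* By (i), (3.4) and Lemma 3, $\|x_n-y_n\|\to0$. By Lemma 1, the weak cluster points of the bounded sequence $\{y_n\}$ lie in $\Omega$. Hence $\liminf\|y_n\|\ge\|p^*\|$. Applying Lemma 2 to (2.3) with $p=p^*$ gives $x_n\to p^*$.

*Case 2: $\sum\alpha_n<\infty$.* By (3.6), $\sum\|v_n\|<\infty$. Then (3.4) and Lemma 3 give $\sum\|d_n\|<\infty$. So $\{x_n\}$ converges strongly, and its limit lies in $\Omega$ by Lemma 1. The decreasing sequence $\{V_n\}$ is summable, so $nV_n\to0$ and $n\|v_n\|\to0$.

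In both cases $u_n=x_n+v_n-hBx_n$ converges as claimed.

*Proof of (iii).* For large $n$ we have $\operatorname{dist}(x_n,\Omega)\le K\|v_n\|$. Take such an $n$ and an integer $k\ge1$. Put
$$e=\frac{v_{n+k}}{\|v_{n+k}\|},\qquad\Sigma=\sum_{i=n}^{n+k-1}q_i.$$
By (2.2), $\langle e,x_{n+k}-P_\Omega x_n\rangle\ge0$, so $\sum_{i=n}^{n+k-1}\langle e,d_i\rangle\le K\|v_n\|$. Choose $i$ in this range with $\langle e,d_i\rangle\le K\|v_n\|/k$.

By (2.5), $\|v_{n+k}-v_i\|\le3\Sigma$, and therefore $\big\|e-v_i/\|v_i\|\big\|\le6\Sigma/\|v_i\|$. Using (3.4) and (2.5),
$$\frac{V_{n+k}}{2D}\le\Big\langle w_i,\frac{v_i}{\|v_i\|}\Big\rangle\le\langle w_i,e\rangle+12\Sigma\le\frac{\bar sK\|v_n\|}{k}+14\Sigma.$$
The Cauchy–Schwarz inequality and (3.5) give
$$\Sigma^2\le\frac{k\bar sV_n}{(1-\kappa^2)\rho^2}\,(V_n-V_{n+k}).$$
Together with (3.6), these show that $t=V_{n+k}/V_n$ satisfies
$$t\le c_1/k+c_1\sqrt{k(1-t)},$$
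with $c_1>0$ independent of $n$ and $k$. Fix $k\ge4c_1$. Then $t\le\max\{1/2,\,1-1/(16c_1^2k)\}<1$, so $V_n$ decays geometrically. The same holds for $\|d_n\|=O(V_n)$, and summing the tail proves (iii).

*Proof of (iv).* By (2.5), $\|w_n\|^2\le8q_n^2+2s_n^2\|d_n\|^2$. We may assume that $C$ has more than one point, so that $\mu h\le1$. The last fraction in (3.5) is then at least
$$\frac{(1-\kappa^2)\mu h}{8\bar s^2}\cdot\frac{\|w_n\|^2}{\alpha_n}\ge\frac{(1-\kappa^2)\mu h}{8\bar s^2}\cdot\frac{\rho^2V_n}{4D^2}=c_0\mu hV_n.$$
Hence $V_{n+1}\le(1-c_0\mu h)V_n$. Finally, $\mu h\|x_n-\bar x\|\le\|v_n\|\le DV_n/\rho^2$. □

We now treat the problem of [22].

**Corollary 1.** *Let $A:C\to H$ be $\sigma$-inverse strongly monotone, let $T:C\to C$ be an $L$-Lipschitz pseudo-contraction, and suppose $F=Fix(T)\cap VI(C,A)\ne\emptyset$. Take $0<\lambda\le2\sigma$ and $0<h<1/(L+3)$, and put*
$$S=P_C(I-\lambda A),\qquad B=2I-T-S.$$
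*The mapping $\Phi$ defined by (3.1)–(3.2) has $Fix(\Phi)=F$, and every orbit converges strongly to a point of $F$. Moreover,*
$$\|Bx_n\|=O(1/n),\qquad\|x_n-Tx_n\|+\|x_n-Sx_n\|=O(n^{-1/2}).$$
*If $A=0$, then $\|x_n-Tx_n\|=O(1/n)$.*

*Proof.* The mapping $S$ is nonexpansive with $Fix(S)=VI(C,A)$. So $B$ is monotone and $(L+3)$-Lipschitz. Since $Tx,Sx\in C$, every $m\in N_C(x)$ satisfies $\langle m,Bx\rangle\ge0$. Hence $h\|Bx\|\le\|hBx+m\|$, and $\Omega$ is the zero set of $B$. For $p\in F$,
$$\tfrac12\|x-Sx\|^2\le\langle x-Sx,x-p\rangle\le\langle Bx,x-p\rangle,\qquad\|x-Tx\|\le\|Bx\|+\|x-Sx\|.$$
Thus $\Omega=F$, and Theorem 1 gives all the assertions. □

**Remark 1.** In Corollary 1, if $u_0\in C$ then $\|v_0\|\le M$. When $\rho$ is comparable to $M$ and $h=1/(2L+6)$, part (i) gives $\|Bx_n\|=O((L+1)M/n)$. Other choices of $\rho$ change the constant but not the order in $n$.

A different rule gives the minimum-norm solution from every starting point. As in path-following methods, it keeps the iterate in a neighbourhood of the regularization path.

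**Theorem 2.** *Under the standing assumptions, fix $0<\varepsilon\le1$. Call $t\in(0,1]$ admissible at $u_n$ if*
$$\|v_n+tx_n\|\le\rho\,t^{1+\varepsilon}.$$
*In (3.1), let $\alpha_n$ be the infimum of the admissible numbers, or $1$ if there are none. Then, for every $u_0\in H$, we have $x_n\to P_\Omega(0)$ strongly and $\|v_n\|=O(n^{-1/(1+\varepsilon)})$. In the setting of Corollary 1, the limit is $P_F(0)$.*

*Proof.* If some $\alpha_n=0$, then $v_n=0$ and $x_n=0$, and the sequence stays at the solution $0$. Assume that this never happens. By (2.4),
$$\|v_{n+1}+\alpha_nx_{n+1}\|\le(1+\alpha_n)^{-1/2}\|v_n+\alpha_nx_n\|\le\Big(1-\frac{\alpha_n}4\Big)\|v_n+\alpha_nx_n\|.$$
While there is no admissible number, $\|v_n+x_n\|$ decreases geometrically. So an admissible number appears after finitely many steps.

From then on, $\alpha_n$ is admissible at $u_{n+1}$ with strict inequality, and hence $\alpha_{n+1}<\alpha_n$. By minimality, equality holds at $\alpha_{n+1}$. Therefore
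$$\rho\alpha_{n+1}^{1+\varepsilon}=\|v_{n+1}+\alpha_{n+1}x_{n+1}\|\le\rho\alpha_n^{1+\varepsilon}\Big(1-\frac{\alpha_n}4\Big)+D(\alpha_n-\alpha_{n+1}).$$
Since $t^{1+\varepsilon}$ is $2$-Lipschitz on $[0,1]$, it follows that
$$\alpha_n-\alpha_{n+1}\ge\frac{\rho}{4(D+2\rho)}\,\alpha_n^{2+\varepsilon}.$$
Thus $\alpha_n^{-1-\varepsilon}$ grows at least linearly. As $\|v_n\|\le(D+\rho)\alpha_n$, the rate follows.

Finally, $e_n=x_n+v_n/\alpha_n\to0$, and (2.2) gives
$$\|x_n-p^*\|^2\le\langle e_n-p^*,x_n-p^*\rangle.$$
By Lemma 1, each weak cluster point $z$ of $\{x_n\}$ satisfies $\langle p^*,z-p^*\rangle\ge0$. So the right side has nonpositive upper limit. □

The infimum in (3.3) does not need an inner product. In general Banach spaces, Mann's iteration with a constant parameter has sharp residual order $n^{-1/2}$ [3]. The following stationary iteration has order $1/n$.

**Theorem 3.** *Let $C$ be a closed convex subset of a real Banach space $X$, with $0\in C$. Let $T:C\to C$ be nonexpansive with a fixed point. For $x\in C$ put $v=x-Tx$. Let $\alpha(x)=0$ if $v=0$, and otherwise let $\alpha(x)$ minimize*
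$$E(t)=\|v+tx\|^2/t+\rho^2t,\qquad t>0.$$
*Then $\Phi x=Tx/(1+\alpha(x))$ is well defined and continuous, and every orbit satisfies $\|x_n-Tx_n\|=O(1/n)$. If $X$ is uniformly smooth, every orbit converges strongly to a fixed point of $T$.*

*Proof.* Let $v\ne0$. The function $E(t)=t(\|x+v/t\|^2+\rho^2)$ is convex and tends to infinity at both ends. If it were constant on an interval, the convex function $\tau\mapsto\|x+\tau v\|$ would equal $\sqrt{c\tau-\rho^2}$ on an interval, with $c>0$. That function is strictly concave, so the minimizer $\alpha$ is unique.

Put $V=\inf E$, $w=v+\alpha x$, $e=\|w\|/\alpha$, $r=\|x\|$ and $\Gamma=\sqrt{\rho^2+r^2}$. The one-sided derivatives of $E$ at $\alpha$ give $|e^2-\rho^2|\le2er$. Hence $|e-\Gamma|\le r$, or equivalently $e^2+\rho^2\le2e\Gamma$. It follows that
$$\rho^2\alpha\le V\le2\Gamma\|w\|,\qquad\|w\|\le2\Gamma\alpha,\qquad\|v\|\le3\Gamma\alpha.$$
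Also $V\le E(\|v\|)\le((1+r)^2+\rho^2)\|v\|$. These bounds and uniqueness show that $\alpha(x)$ is continuous, including at fixed points.

For $p\in Fix(T)$ we have $\|\Phi x-p\|\le\max\{\|x-p\|,\|p\|\}$, so orbits are bounded. With $x^+=\Phi x$,
$$\|x^+-Tx^++\alpha x^+\|=\|Tx-Tx^+\|\le\|x-x^+\|=\frac{\|w\|}{1+\alpha}.$$
As in (3.5), this gives $V_{n+1}\le V_n-V_n^2/(4\Gamma_n^2(1+\alpha_n))$. Hence $V_n$, $\alpha_n$ and $\|v_n\|$ are $O(1/n)$. If $\sum\alpha_n<\infty$, the orbit has finite length and converges to a fixed point.

Suppose that $\sum\alpha_n=\infty$ and that $X$ is uniformly smooth, with duality mapping $J$. By Reich's theorem [16], the solutions of $(1+t)z_t=Tz_t$ converge strongly to a fixed point $p$ as $t\downarrow0$. Nonexpansiveness gives $\langle v_n+tz_t,J(x_n-z_t)\rangle\ge0$. Divide by $t$, let $n\to\infty$, and then let $t\downarrow0$. Since $J$ is uniformly continuous on bounded sets, we get $\liminf\langle p,J(x_n-p)\rangle\ge0$.

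Pairing $(1+\alpha_n)(x_{n+1}-p)=Tx_n-p-\alpha_np$ with $J(x_{n+1}-p)$ yields
$$(1+2\alpha_n)\|x_{n+1}-p\|^2\le\|x_n-p\|^2-2\alpha_n\langle p,J(x_{n+1}-p)\rangle.$$
Lemma 2 now gives $x_n\to p$. □

## 4. Non-convergence Analysis

Both results of this section concern the special case $C=H$, $A=0$, with $T$ nonexpansive. The first shows that the discontinuity in Theorem 2 is unavoidable.

**Theorem 4.** *Let $H\ne\{0\}$. There is no stationary deterministic method such that, for every nonexpansive $T:H\to H$ with a fixed point, $\Phi_T$ is continuous and all its orbits converge strongly to $P_{Fix(T)}(0)$.*

*Proof.* Suppose there is one. Let $\|p\|=1$ and $T\equiv p$. Continuity gives $\Phi_T(p)=p$. Choose $0<\delta<1$ so that every evaluation point other than $p$ used to compute $\Phi_T(p)$ is at distance at least $2\delta$ from $p$. Define
$$T'x=p-\varphi(\|x-p\|)\,p,\qquad\varphi(t)=\min\{t,(2\delta-t)_+\}.$$
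Then $T'$ is nonexpansive and agrees with $T$ at all those evaluation points. Hence $\Phi_{T'}(p)=p$. But $(1-\delta)p$ is a fixed point of $T'$ of smaller norm. □

Let $\mathcal G$ be the class of mappings $I-\nabla f$, where $f:H\to\mathbb R$ is convex, attains its minimum and has a $1$-Lipschitz gradient. These mappings are nonexpansive.

The next proof combines a slowly turning path, an idea underlying [1, 12], with the resisting oracle for a tridiagonal quadratic (see [14]). Those counterexamples each treat one process, whereas here the method is arbitrary.

**Theorem 5.** *Let $H$ be infinite-dimensional. Fix a deterministic method, a starting point and numbers $\epsilon_n\ge0$ with $\epsilon_n\to0$. Suppose that for every $T\in\mathcal G$ the outputs satisfy*
$$\|x_m-p\|\le\|x_n-p\|+\epsilon_n,\qquad\forall m\ge n,\ p\in Fix(T).\tag{4.1}$$
*Then, for some $T\in\mathcal G$, the outputs do not converge strongly to a fixed point of $T$.*

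*Proof.* Suppose they always do. Write $H=X\oplus Y$, with $X$ isometric to $L^2(\mathbb R)$ and $Y$ infinite-dimensional. Points are denoted by $(\xi,\eta)$.

*Step 1. A hidden minimizer.* For an orthonormal sequence $\mathbf e=(e_i)_{i\ge1}$ in $Y$, put
$$\psi_{\mathbf e}(\eta)=\frac14\|\eta\|^2-\frac18\sum_{i\ge1}\langle\eta,e_i\rangle\langle\eta,e_{i+1}\rangle-\frac18\langle\eta,e_1\rangle.$$
Its Hessian lies between $\frac14I$ and $\frac34I$. Its unique minimizer is $\eta_{\mathbf e}=\sum\theta^ie_i$, where $\theta=2-\sqrt3$. If $\eta\perp e_i$ for all $i\ge k$, then $\nabla\psi_{\mathbf e}(\eta)$ depends only on $\eta,e_1,\dots,e_k$.

We use the following *completion procedure*. We are given finitely many initial vectors $e_i$, a finite set $Q\subset H$, and a function $\phi$ such that $I-\nabla(\psi_{\mathbf e}+\phi)\in\mathcal G$ for every completion $\mathbf e$. Run the method. Before answering each evaluation request, append a unit vector of $Y$ orthogonal to the earlier vectors, to $Q$, and to all evaluation points so far, including the current one. The answer does not depend on later choices. If the requests stop, complete the sequence under the same restrictions.

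In the resulting run, each evaluation point is orthogonal to all but finitely many $e_i$.

Apply the procedure first with no initial vectors, $Q=\emptyset$ and $\phi=0$. This gives $\mathbf e^0$ and $f_0=\psi_{\mathbf e^0}$. The run on $I-\nabla f_0$ converges to some $(\xi_0,\eta_{\mathbf e^0})$.

*Step 2. The path.* Let $\omega(t)\in X$ be the normalized function $e^{-2(\cdot-t)^2}$, so that $\langle\omega(t),\omega(t')\rangle=e^{-(t-t')^2}$. For $j\ge0$ put
$$t_j=\frac1{10}\sum_{i=1}^j\frac1i,\qquad a_j=\xi_0-\omega(0)+\omega(t_j),\qquad g_j(\xi)=\langle a_j-a_{j+1},\xi-a_j\rangle.$$
Then $a_0=\xi_0$, and
$$\sum_{j\ge0}\|a_{j+1}-a_j\|^2\le\frac{\pi^2}{300}<\frac1{25},\qquad\lim_{k\to\infty}\|a_k-a_j\|=\sqrt2.\tag{4.2}$$
The vector $\omega(t_j)-\omega(t_{j+1})$ has positive inner product with $\omega(t_j)$, and negative inner product with $\omega(t_k)$ for $k>j$. Hence
$$g_j(a_k)\le0\quad(k\ge j),\qquad g_j(\xi_0-\omega(0))\le0.\tag{4.3}$$

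*Step 3. Adding constraints without changing past answers.* We construct
$$f_j=\psi_{\mathbf e^j}+\sum_{i=1}^j\phi_i,\qquad\phi_i(\xi,\eta)=\delta_i\Big(g_i(\xi)+M_i\big(\langle\eta,e_{k_i}\rangle-\theta^{k_i}\big)\Big)_+^2.$$
Here $\delta_i>0$ is so small that $\nabla\phi_i$ is $2^{-i-2}$-Lipschitz. The vectors $e_1,\dots,e_{k_i}$ are never changed from stage $i$ on. By (4.3), $T_j=I-\nabla f_j\in\mathcal G$ and
$$Fix(T_j)=\{\xi:g_i(\xi)\le0,\ 1\le i\le j\}\times\{\eta_{\mathbf e^j}\}.$$
Let $(\xi_j,\eta_{\mathbf e^j})$ be the limit of the run on $T_j$. Put $\tau_j=2^{-j}/100$ and $n_{-1}=k_0=0$.

Given stage $j$, choose $n_j>n_{j-1}$ such that $\epsilon_{n_j}\le\tau_j$ and $x_{n_j}$ is within $\tau_j$ of this limit. Let $Q_j$ be the finite set of evaluation points used up to $x_{n_j}$. Choose $k_{j+1}>k_j$ such that
$$e^j_i\perp Q_j\quad(i\ge k_{j+1}),\qquad2\sum_{i>k_{j+1}}\theta^i\le\tau_j.$$
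Choose $M_{j+1}$ so large that $g_{j+1}(\xi)<M_{j+1}\theta^{k_{j+1}}$ on $Q_j$. Keep the first $k_{j+1}$ vectors of $\mathbf e^j$, and obtain $\mathbf e^{j+1}$ from the completion procedure with $Q=Q_j$ and $\phi=\sum_{i\le j+1}\phi_i$.

Then $\phi_{j+1}$ vanishes near $Q_j$, and $T_{j+1}=T_j$ on $Q_j$. So the two runs agree up to $x_{n_j}$, and $Q_j\subset Q_{j+1}$. Also $\|\eta_{\mathbf e^{j+1}}-\eta_{\mathbf e^j}\|\le\tau_j$.

Each vector is eventually fixed, which defines an orthonormal sequence $\mathbf e$. Put
$$f=\psi_{\mathbf e}+\sum_{i\ge1}\phi_i.$$
All $\phi_i$ and their gradients vanish at $(\xi_0-\omega(0),\eta_{\mathbf e})$. So the series and the series of gradients converge uniformly on bounded sets, and this point minimizes $f$. Thus $T=I-\nabla f\in\mathcal G$.

The vectors $e_i$ with $i\ge k_{j+1}$ are orthogonal to $Q_j$, and the functions $\phi_i$ with $i>j$ vanish near $Q_j$. Hence $T=T_j$ on $Q_j$ for every $j$. The run on $T$ therefore contains all the points $x_{n_j}$.

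*Step 4. The outputs follow the path.* By (4.3), $(a_{j+1},\eta_{\mathbf e^{j+1}})\in Fix(T_{j+1})$. Apply (4.1) to this point, with $n=n_j$ and $m\to\infty$. This gives
$$\|\xi_{j+1}-a_{j+1}\|\le\|\xi_j-a_{j+1}\|+3\tau_j.$$
We have $g_j(\xi_j)\le0$, also for $j=0$. Therefore
$$\|\xi_j-a_{j+1}\|^2=\|\xi_j-a_j\|^2+\|a_j-a_{j+1}\|^2+2g_j(\xi_j)\le\|\xi_j-a_j\|^2+\|a_j-a_{j+1}\|^2.$$
By induction and (4.2),
$$\|\xi_j-a_j\|\le\Big(\sum_{i<j}\|a_{i+1}-a_i\|^2\Big)^{1/2}+3\sum_{i<j}\tau_i<0.26.$$
So the $X$-component of $x_{n_j}$ is within $0.27$ of $a_j$. By (4.2), $\liminf_k\|x_{n_k}-x_{n_j}\|\ge\sqrt2-0.54$ for every $j$. The run on $T$ is not a Cauchy sequence, a contradiction. □

**Remark 2.** With $\epsilon_n=0$, Theorem 5 covers every Fejér monotone deterministic method, including those with line searches or with all past evaluations in memory. In particular, the mapping of Corollary 1 cannot in general be replaced by a quasi-nonexpansive mapping with the same fixed points that is computed deterministically from finitely many evaluations.

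## 5. Numerical example

Let $H=\mathbb R$, $C=[0,\infty)$, $Tx=1$ and $Ax=x-1$. Then $F=\{1\}$. With $\lambda_n=1$, the scheme (1.3) reduces to
$$x_{n+1}=1-(1-\beta_n)\alpha_n.$$
For the constants $\alpha_n=1/7$ and $\beta_n=1/8$ used in the example of [22], it stays at $7/8\notin F$. Under the hypotheses of the theorem in [22] it converges, but $\sum|x_n-1|=\infty$, so the convergence is never linear.

In Corollary 1 take $\lambda=1$, so that $Bx=2(x-1)$. Its Lipschitz constant is $2$, and Theorem 1 allows $h=1/4$. With $\rho=\sqrt3$ and $u_0=0$, the scheme (3.1)–(3.2) becomes
$$\alpha_n=\frac{1-x_n}{2\sqrt{3+x_n^2}},\qquad y_n=\frac{1+x_n}{2(1+\alpha_n)},\qquad x_{n+1}=\frac{x_n+(1-y_n)/2}{1+\alpha_n}.\tag{5.1}$$
Indeed, induction gives $0\le x_n<y_n<1$, so the projections are inactive and $u_n=x_n$. The first iterates are $x_1\approx0.237$, $x_2\approx0.397$ and $x_3\approx0.512$. Theorem 1 gives $x_n\to1$, and expanding (5.1) at $1$ shows that
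$$\frac{1-x_{n+1}}{1-x_n}\to0.875.$$
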